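# On Compact Sets, Every Smooth Strongly Convex Model Comes from Sequential Convex Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sequential Convex Programming (SCP) and Sequential Convex Quadratic Programming (SCQP) build their subproblems from a "convex-over-nonlinear" decomposition of the problem functions. Messerer and Diehl proved that the two methods share their local rate at regular solutions, and proposed that SCP is globally the more robust one. We determine how far this comparison can be taken. We first show that every smooth first-order model with positive definite Hessian coincides, on any given compact set, with the SCP model of some decomposition. For smooth equality constrained problems with full-rank constraints and nondegenerate stationary points, we then characterize the pairs of SCP and SCQP iterations that such models produce on compact sets. Beyond the known first-order relation there is exactly one more identity, a symmetry of second derivatives. In this setting, a change of decomposition can therefore exchange the two methods exactly on any compact set. Finally, we prove that the dimension of the decomposition cannot be bounded, even for uniformly well-conditioned models in one variable, and that semidefinite models may have no decomposition at all.**

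## I. Introduction

We consider nonlinear programs (NLP) of the form

$$\min_{w\in\mathbb R^n} f_0(w)\quad\text{s.t.}\quad f_i(w)\le0,\ \ i=1,\dots,q,\qquad g(w)=0,\tag{1}$$

with $g:\mathbb R^n\to\mathbb R^p$. Each $f_i$ comes with a decomposition $f_i=\phi_i\circ F_i$ whose outer function $\phi_i$ is convex. At the iterate $x$, Sequential Convex Programming (SCP) computes its step from

$$\min_{s\in\mathbb R^n} h_0(x,s)\quad\text{s.t.}\quad h_i(x,s)\le0,\ \ i=1,\dots,q,\qquad g(x)+\nabla g(x)^\top s=0,\tag{2}$$

where $h_i(x,s)=\phi_i(F_i(x)+J_i(x)s)$ and $J_i$ is the Jacobian of $F_i$. Sequential Convex Quadratic Programming (SCQP) solves a quadratic program instead, and uses the curvature of the $h_i$ only at $s=0$.

The functions $h_i$ look special, since each of them consists of affine slices of one convex function. SCP also appears to retain more of the problem than SCQP does. We ask what these two features imply about the methods.

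### A. Contribution and related work

The local theory of SCP goes back to [11] and that of SCQP to [12]. Messerer and Diehl [5] proved that the two iteration maps have the same Jacobian at a regular solution, and hence the same rate. They also argued heuristically, with numerical support, that SCP has better global behaviour. The survey [4] extends the local analysis to further methods of this family. Our results are the following.

1. Every smooth first-order model with positive definite Hessian is an SCP model on any prescribed compact set. The inner function can be a vector of monomials (Theorem 1).
2. For $q=0$, full-rank constraints and nondegenerate KKT points, we give a complete list of the relations between the SCP and SCQP iterations of such models on compact sets (Theorem 2). It adds one second-order identity to the result of [5]. The list is symmetric in the two methods, so they can be exchanged (Corollary 2).
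3. An explicit well-conditioned model in one variable needs intermediate dimension $\Omega(\log\log R)$ on a box of size $R$ (Theorem 3). Hence compactness is necessary in Theorem 1. Positive definiteness cannot be weakened to convexity either (Proposition 1).

Algorithms based on general local models are studied in [3], [9], where convex composite models are one example among several. By Theorem 1 this example exhausts the smooth strongly convex case on compact sets.

The closest earlier results that we know concern quadratic models. Descent fields were written as gradient fields of a suitable metric $B(x)$ in [1], [10], and Brooks and Maas [2] found the exact conditions at nondegenerate critical points. By Nash's embedding theorem [7], every smooth metric has the form $J(x)^\top J(x)$, which gives the quadratic case of our representation with a smooth inner function. For quadratic models, however, SCP and SCQP coincide when $q=0$, so these results do not distinguish them. Moreover, Theorem 3 shows that Nash's bound on the dimension has no counterpart for general models. The rapidly varying inner functions in Lemma 2 are inspired by the corrugations of [6].

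### B. Notation and Preliminaries

Smooth means $C^\infty$. The norm $\|\cdot\|$ is Euclidean, or spectral for matrices. On each Euclidean space we fix a smooth cutoff $\chi$ with values in $[0,1]$, such that $\chi(z)=1$ for $\|z\|\le1$ and $\chi(z)=0$ for $\|z\|\ge2$. We write

$$F^{\rm lin}(x,s):=F(x)+J(x)s,\qquad K_R:=\{(x,s):\|x\|\le R,\ \|s\|\le R\}.$$

The vector of all monomials in $x$ of degrees $1,\dots,k$ is $V_k(x)$. A cubic form is a homogeneous polynomial of degree three, possibly zero.

A *model* of a smooth function $f$ is a smooth function $h$ on $\mathbb R^n\times\mathbb R^n$ of the form

$$h=f^{\rm lin}+D,\qquad D(x,0)=0,\quad\nabla_sD(x,0)=0.\tag{3}$$

It is *convex* if it is convex in $s$, and *regular* if $\nabla_s^2h\succ0$ everywhere. A *decomposition* of $f$ consists of a smooth $F:\mathbb R^n\to\mathbb R^m$ and a smooth convex $\phi:\mathbb R^m\to\mathbb R$ with $f=\phi\circ F$ on all of $\mathbb R^n$. It is *regular* if its model $\phi\circ F^{\rm lin}$ is.

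Spaces of smooth functions carry the topology of locally uniform convergence of all derivatives. The set $\mathcal M$ of all models of all smooth functions is the closed subspace defined by $\nabla_sh(x,0)=\nabla_xh(x,0)$. It is therefore a Fréchet space.

## II. Sequential Convex Programming

We characterize the SCP models in three stages. First we represent every model with a nonconvex outer function. Then we approximate convex models with convex outer functions. Finally we use the first result to remove the error left by the second.

**Lemma 1:** Let $N$ be the length of $V_3$. The continuous linear map $\Psi:C^\infty(\mathbb R^N)\to\mathcal M$, $\psi\mapsto\psi\circ V_3^{\rm lin}$, is surjective and open.

*Proof:* Put $w=x+s$. For a polynomial $\pi$ of degree at most three, expansion around $w$ gives

$$\pi^{\rm lin}(x,s)=\pi(w)-\tfrac12\pi''(w)[s,s]+\tfrac13\pi'''[s,s,s].$$

Insert the monomials of degree one, two and three in turn. This shows that all $w_i$, $s_is_j$ and $s_is_js_l$ are polynomials in the entries of $V_3^{\rm lin}$.

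Given $h\in\mathcal M$, let $\tilde h(w,s):=h(w-s,s)$, so that $\nabla_s\tilde h(w,0)=0$. The odd part of $\tilde h$ with respect to $s$ then has vanishing $s$-derivatives of orders zero, one and two at $s=0$. Taylor's formula with integral remainder writes it as $\sum_{|\alpha|=3}s^\alpha o_\alpha(w,s)$, where the $o_\alpha$ are smooth and even in $s$.

It remains to represent even functions. Schwarz's theorem [8] states that, for an orthogonal action of a compact Lie group on a Euclidean space, every smooth invariant function is a smooth function of any finite set of generators of the invariant polynomials. For the action $(w,s)\mapsto(w,\pm s)$, the $w_i$ and $s_is_j$ are such generators. Hence $\Psi$ is surjective. It is open by the open mapping theorem for Fréchet spaces. ∎

Let $\mathcal C\subset\mathcal M$ be the set of all $\phi\circ F^{\rm lin}$ with $F$ smooth, $\phi$ smooth and convex, and $m$ arbitrary. It contains $u^{\rm lin}$ for every smooth scalar function $u$. Its closure $\overline{\mathcal C}$ is stable under the following operations.

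- **(O1)** Forming $M(h_1,\dots,h_k)$, where $M$ is smooth, convex and nondecreasing in each argument. In particular, $\overline{\mathcal C}$ is a convex cone.
- **(O2)** Replacing $h(x,s)$ by $h(Ax+b,As)$.
- **(O3)** Integrating a continuous family over a compact parameter set with respect to a finite positive measure.

For (O1) we stack the inner functions, and for (O2) we compose them with an affine map. Both operations are continuous on $\mathcal M$, so they pass to the closure. Riemann sums give (O3). By closedness, (O3) also covers Euclidean parameter spaces if, for bounded $x$, only bounded parameters contribute.

The next lemma lets a model depend freely on the linearization point.

**Lemma 2:** Let $a:\mathbb R^n\to(0,\infty)$ be smooth and $v\in\mathbb R^n$. Let $\theta:\mathbb R\to\mathbb R$ be smooth and convex with $\theta(0)=\theta'(0)=0$. Then $a(x)\theta(v^\top s)\in\overline{\mathcal C}$.

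*Proof:* For $\sigma\in C_c^\infty(\mathbb R)$, $\varepsilon>0$ and $\tau\in\mathbb R$, set

$$F_\tau(x):=\varepsilon a(x)\sigma(u),\qquad u:=\frac{v^\top x-\tau}{\varepsilon a(x)}.$$

Then $F_\tau^{\rm lin}=\sigma'(u)v^\top s+\varepsilon\xi(x,s,u)$, where

$$\xi(x,s,u):=a(x)\sigma(u)+\big(\sigma(u)-u\sigma'(u)\big)\nabla a(x)^\top s.$$

By (O3), $\overline{\mathcal C}$ contains

$$\frac1\varepsilon\int\theta\big(F_\tau^{\rm lin}(x,s)\big)\,d\tau=a(x)\int\theta\big(\sigma'(u)v^\top s+\varepsilon\xi(x,s,u)\big)\,du.$$

On the right, $u$ is an integration variable that ranges over the support of $\sigma$. The right side is therefore smooth in $(x,s,\varepsilon)$, including at $\varepsilon=0$. Letting $\varepsilon\to0$ gives

$$a(x)\int\theta\big(\sigma'(u)v^\top s\big)\,du\in\overline{\mathcal C}.\tag{4}$$

Now choose $\sigma_k\in C_c^\infty(\mathbb R)$ with $|\sigma_k'|\le1$ and $\sigma_k'\to\mathbf 1_{[0,1]}$ in $L^2(\mathbb R)$. To obtain $\sigma_k'$, approximate the indicator smoothly and cancel its integral by a disjoint negative bump of height at most $1/k$.

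Write $\theta(\beta t)=\beta^2\Theta(\beta,t)$ with $\Theta$ smooth. In $\int\theta(\sigma_k'(u)t)\,du$, the part outside $[0,1]$ tends to zero because of the factor $\sigma_k'(u)^2$. The part over $[0,1]$ tends to $\theta(t)$. Both limits hold locally uniformly with all $t$-derivatives. Thus (4) gives the claim. ∎

**Lemma 3:** Let $a>0$ be smooth. Let $\theta:\mathbb R^n\to\mathbb R$ be smooth and convex, and suppose that it vanishes for $\|s\|\le\delta$, where $\delta>0$. Then $a(x)\theta(s)\in\overline{\mathcal C}$.

*Proof:* The function $\theta$ is nonnegative, and it is the supremum of countably many tangent planes $v^\top s-c$, each with $c\ge0$. Each function $\max(t-c,0)$ is the supremum of countably many smooth, convex, nonnegative functions of $t$. Lemma 2 therefore gives $a\theta=\sup_j\ell_j$ for a sequence of nonnegative $\ell_j\in\overline{\mathcal C}$. By (O1),

$$H_k:=\frac1k\log\Big(\frac1k\sum_{j=1}^ke^{k\ell_j}\Big)\in\overline{\mathcal C}.$$

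This function vanishes for $\|s\|\le\delta$ and differs from $\max_{j\le k}\ell_j$ by at most $(\log k)/k$. By Dini's theorem, $H_k\to a\theta$ locally uniformly.

To obtain convergence of the derivatives we average over affine maps. Let $\eta$ be a smooth probability density supported in $\{\|A-I\|\le\varepsilon,\ \|b\|\le\varepsilon\}$, with $\varepsilon\le1$, and put

$$(\mathcal Sh)(x,s):=\int h(Ax+b,As)\,\eta(A,b)\,dA\,db.$$

By (O2) and (O3), $\mathcal S$ preserves $\overline{\mathcal C}$.

On the set $s_i\ne0$, replace the integration variables $b$ and $Ae_i$ by $x'=Ax+b$ and $s'=As$, and integrate out the other columns of $A$. This substitution has Jacobian $|s_i|^{-n}$. It gives

$$(\mathcal Sh)(x,s)=\int h(x',s')\,\mathcal K(x,s,x',s')\,dx'ds',$$

where $\mathcal K$ is smooth and its support in $(x',s')$ is locally uniformly bounded. Hence all derivatives of $\mathcal SH_k$ converge to those of $\mathcal S(a\theta)$, locally uniformly on $s\ne0$. For $\|s\|\le\delta/2$ all these functions vanish. Thus $\mathcal S(a\theta)\in\overline{\mathcal C}$. Since $a\theta$ is smooth, $\mathcal S(a\theta)\to a\theta$ in $\mathcal M$ as $\varepsilon\to0$. ∎

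**Lemma 4:** Every convex model belongs to $\overline{\mathcal C}$.

*Proof:* We first treat products $a(x)\theta(s)$ with $a>0$, $\theta(0)=0$, $\nabla\theta(0)=0$ and $\nabla^2\theta\succeq cI$ for some $c>0$. By (O2) we may assume $\nabla^2\theta(0)=I$.

Let $dv$ be the uniform probability measure on the unit sphere. Fourier inversion of $\chi\theta$ in polar coordinates gives the classical plane wave expansion

$$\theta(s)=\int\vartheta_v(v^\top s)\,dv\qquad(\|s\|\le1),\tag{5}$$

where $\vartheta_v(t)$ is a constant multiple of $\operatorname{Re}\int_0^\infty\widehat{\chi\theta}(\varrho v)e^{i\varrho t}\varrho^{n-1}d\varrho$. This function is smooth in $(v,t)$.

The second-order Taylor polynomials of the integrands in (5) integrate to $\|s\|^2/2$, and so do the functions $\frac n2(v^\top s)^2$. We may therefore replace the second-order Taylor polynomial of every $\vartheta_v$ by $nt^2/2$ without affecting (5). After doing so, choose $r\in(0,1)$ such that $0\le\vartheta_v''(t)\le2n$ for all $v$ and all $|t|\le r$.

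For $0<\delta<r/2$, define convex functions $\tilde\vartheta_v$ and their average $\theta_1$ by

$$\tilde\vartheta_v''(t)=\chi(t/\delta)\vartheta_v''(t),\quad\tilde\vartheta_v(0)=\tilde\vartheta_v'(0)=0,\quad\theta_1(s):=\int\tilde\vartheta_v(v^\top s)\,dv.$$

Then $a\theta_1\in\overline{\mathcal C}$ by Lemma 2 and (O3). We have $\theta_1=\theta$ for $\|s\|\le\delta$, and $\nabla^2\theta_1\preceq\nabla^2\theta$ for $\|s\|\le r$. For $\|s\|\ge r$,

$$\|\nabla^2\theta_1(s)\|\le2n\int_{|v_1|\le2\delta/r}dv,$$

which is at most $c$ if $\delta$ is small. Then $\theta-\theta_1$ is convex and vanishes near zero. Lemma 3 gives $a(\theta-\theta_1)\in\overline{\mathcal C}$, and so $a\theta\in\overline{\mathcal C}$.

By approximating with $a+\varepsilon$ and $\theta+\varepsilon\|s\|^2$, we extend this to $a\ge0$ and to merely convex $\theta$. Finally, let $h=f^{\rm lin}+D$ be a convex model and $\eta_\varepsilon$ a nonnegative compactly supported mollifier. By the product case and (O3), the function $\int\eta_\varepsilon(x-x')D(x',s)\,dx'$ lies in $\overline{\mathcal C}$. It tends to $D$ as $\varepsilon\to0$. ∎

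We can now pass from approximation to equality.

**Theorem 1:** Let $h$ be a regular model of $f$, and let $R>0$. There are a degree $k$ and a smooth strongly convex function $\phi$ such that

$$h=\phi\circ V_k^{\rm lin}\qquad\text{on }K_R.\tag{6}$$

Moreover, $f$ has a regular decomposition whose model equals $h$ on $K_R$.

*Proof:* We begin by setting aside some convexity. Choose a smooth convex $\kappa(s)$ that vanishes for $\|s\|\le R$ and satisfies $\nabla^2\kappa\succeq I$ for large $\|s\|$. For $\|x\|\le2R$ and all $s$, the $s$-Hessian of $h+\kappa$ is uniformly positive definite, and that of $\|V_3^{\rm lin}\|^2$ is bounded. So for some $\varepsilon>0$ the model

$$h+\kappa-\varepsilon\|V_3^{\rm lin}\|^2=:u^{\rm lin}+D,$$

split as in (3), is convex in $s$ whenever $\|x\|\le2R$. Thus $\hat h:=u^{\rm lin}+\chi(x/R)D$ is a convex model. It equals $h-\varepsilon\|V_3^{\rm lin}\|^2$ on $K_R$.

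Take $\zeta\in C_c^\infty(\mathbb R^N)$ equal to one on $V_3^{\rm lin}(K_R)$. The set

$$U:=\{\psi\in C^\infty(\mathbb R^N):\ \sup\|\nabla^2(\zeta\psi)\|<\varepsilon\}$$

is open and contains zero. By Lemma 1, $\hat h-\Psi(U)$ is an open neighborhood of $\hat h$. By Lemma 4, it contains some $\hat\phi\circ\hat F^{\rm lin}\in\mathcal C$.

Because this neighborhood is open, we may make two adjustments. First, polynomials are dense in $C^\infty(\mathbb R^n)$, so we may take $\hat F$ polynomial. After absorbing an affine map into $\hat\phi$, we have $\hat F=V_k$ with $k\ge3$. Second, we may add a small multiple of $\|\cdot\|^2$ to $\hat\phi$, which makes it strongly convex. We arrive at

$$\hat h=\hat\phi\circ V_k^{\rm lin}+\psi\circ V_3^{\rm lin},\qquad\psi\in U.$$

Let $y'$ be the part of $y$ that belongs to the monomials of degree at most three, and set

$$\phi(y):=\hat\phi(y)+\varepsilon\|y'\|^2+(\zeta\psi)(y').$$

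The sum of the last two terms is convex by the definition of $U$. Hence $\phi$ is strongly convex, and (6) holds.

For the last claim, use the inner function $(V_k,\ f-\phi\circ V_k)$ and the outer function $(y,t)\mapsto\phi(y)+t$. Their composition is $f$ everywhere. By (6), the added component and its gradient vanish for $\|x\|\le R$, so the model is unchanged on $K_R$. The decomposition is regular because the Jacobian of $V_k$ contains the identity matrix. ∎

**Corollary 1:** Let $h_0,\dots,h_q$ be arbitrary regular models of $f_0,\dots,f_q$, and let $R>0$. The $f_i$ have regular decompositions with the following property. Whenever $\|x\|\le R$ and subproblem (2), formed with the given models, has a solution $s$ with $\|s\|<R$, this $s$ is the unique SCP step at $x$.

*Proof:* Apply Theorem 1 to each $h_i$. The two subproblems then agree near $s$. So $s$ is a local minimizer of the SCP subproblem, which is convex with a strictly convex objective. ∎

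## III. Sequential Convex Quadratic Programming

With inequality constraints, SCQP depends on the previous multipliers, while SCP does not. In this section and the next we take $q=0$, so that both methods are functions of $x$ alone. We write $f=f_0$ and $\mathcal L(w,\lambda)=f(w)+\lambda^\top g(w)$. At a KKT point $w^*$ with multiplier $\lambda^*$, we set $\Lambda_*:=\nabla_w^2\mathcal L(w^*,\lambda^*)$ and $\Gamma_*:=\nabla g(w^*)^\top$.

**Assumption 1:** We have $q=0$, the functions $f$ and $g$ are smooth, and $\nabla g(x)$ has rank $p$ for every $x$. At every KKT point the matrix $\begin{bmatrix}\Lambda_*&\Gamma_*^\top\\\Gamma_*&0\end{bmatrix}$ is invertible.

The unconstrained case $p=0$ is included.

An *update rule* is a smooth map $x\mapsto(d(x),\lambda(x))$ on $\mathbb R^n$. It gives the next iterate $x+d(x)$ and the new multiplier. For two rules $(d_j,\lambda_j)$, $j=1,2$, define

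$$r_j(x):=-\nabla f(x)-\nabla g(x)\lambda_j(x).$$

Consider a regular decomposition with model $f^{\rm lin}+D$. Its SCQP Hessian $J^\top\nabla^2\phi(F)J$ equals $\nabla_s^2D(x,0)$. Both subproblems are strictly convex, and their linear constraints have full rank. Therefore rule 1 is SCP and rule 2 is SCQP at $x$ if and only if $g^{\rm lin}(x,d_j)=0$ for $j=1,2$ and

$$\nabla_sD(x,d_1)=r_1,\qquad\nabla_s^2D(x,0)\,d_2=r_2.\tag{7}$$

We call the ordered pair of rules *realizable* if, for every compact $W\subset\mathbb R^n$, some regular decomposition of $f$ achieves this at all $x\in W$. We will show that realizability is equivalent to the following conditions, in which $e:=x-w^*$.

- **(C1)** For $j=1,2$ and all $x$ we have $g^{\rm lin}(x,d_j(x))=0$. If $x$ is not a KKT point, then $r_j(x)^\top d_j(x)>0$.
- **(C2)** At every KKT point, $d_j=Pe+\mathcal O(\|e\|^2)$ and $\lambda_j=\lambda^*+Qe+\mathcal O(\|e\|^2)$ for $j=1,2$, where for some symmetric $B_*\succ0$
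$$\begin{bmatrix}B_*&\Gamma_*^\top\\\Gamma_*&0\end{bmatrix}\begin{bmatrix}P\\Q\end{bmatrix}=-\begin{bmatrix}\Lambda_*\\\Gamma_*\end{bmatrix}.\tag{8}$$
- **(C3)** At every KKT point there is a cubic form $c$ such that
$$\Lambda_*(d_1-d_2)+\Gamma_*^\top(\lambda_1-\lambda_2)=\nabla c(e)+\mathcal O(\|e\|^3).$$

Without constraints, (C1) says that both steps are descent directions. Condition (C2) is the common Jacobian found in [5, eq. (24)]. Condition (C3) is the additional identity. It says that the second derivative of its left side at $w^*$ is a fully symmetric tensor. We first bring it into a form that fits (7).

**Lemma 5:** Let Assumption 1, (C1) and (C2) hold, and fix a KKT point. Then $P$ is invertible and $r_j=B_*d_j+\mathcal O(\|e\|^2)$. Let $B(x)$ be any smooth matrix function near $w^*$ with $B(w^*)=B_*$ and $Bd_2=r_2$. Then (C3) holds at $w^*$ if and only if there is a cubic form $t$ with

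$$r_1-Bd_1=\nabla t(d_1)+\mathcal O(\|e\|^3).\tag{9}$$

*Proof:* If $Pz=0$, then (8) gives $\Lambda_*z+\Gamma_*^\top Qz=0$ and $\Gamma_*z=0$. Assumption 1 forces $z=0$. The function $r_j$ vanishes at $w^*$ and has Jacobian $-\Lambda_*-\Gamma_*^\top Q=B_*P$ there. This proves the first two claims.

The differences $\Delta d=d_1-d_2$ and $\Delta\lambda=\lambda_1-\lambda_2$ are $\mathcal O(\|e\|^2)$. Hence

$$r_1-Bd_1=r_1-r_2-B\Delta d=-\Gamma_*^\top\Delta\lambda-B_*\Delta d+\mathcal O(\|e\|^3).$$

By (C1) we have $\nabla g(x)^\top\Delta d=0$, so $\Gamma_*\Delta d=\mathcal O(\|e\|^3)$. Multiplying by $P^\top$ and using (8), we obtain

$$P^\top(r_1-Bd_1)=\Gamma_*^\top\Delta\lambda+\Lambda_*\Delta d+\mathcal O(\|e\|^3).$$

The equivalence follows with $c(e)=t(Pe)$, since $\nabla t(d_1)=\nabla t(Pe)+\mathcal O(\|e\|^3)$. ∎

## IV. Joint Analysis of the Two Iterations

By Theorem 1, it suffices to construct a regular model that satisfies (7). The second equation of (7), taken alone, is the problem of finding a metric that was treated in [2]. We follow the local-to-global scheme of that paper. The matrix (10) below appears in [10], and (11) is a form of [2, Lem. 4.1]. The new task is to satisfy both equations with one convex function.

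**Lemma 6:** Under Assumption 1 and (C1)–(C3), there is a regular model $f^{\rm lin}+D$ that satisfies (7) for all $x\in\mathbb R^n$.

*Proof:* For fixed $x$, the conditions (3), (7) and $\nabla_s^2D\succ0$ are preserved under convex combinations of functions $D(x,\cdot)$. By a partition of unity in $x$, it is enough to construct $D$ for $x$ near a given point and all $s\in\mathbb R^n$.

*Near a point that is not a KKT point.* By (C1), there is a compact neighborhood on which the matrices

$$B_j:=\frac{r_jr_j^\top}{r_j^\top d_j}+I-\frac{d_jd_j^\top}{\|d_j\|^2}\tag{10}$$

are smooth and uniformly positive definite, and on which $\|d_1\|>\delta$ for some $\delta>0$. They satisfy $B_jd_j=r_j$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. For $L\ge1$ set $\omega(s):=\chi_0(L^{-1}\log(\|s\|/\delta))$, with $\omega(0):=1$, and

$$D(x,s):=\tfrac12s^\top\big((1-\omega(s))B_1(x)+\omega(s)B_2(x)\big)s.$$

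Since $\omega=1$ near $s=0$ and $\omega=0$ near $s=d_1$, (7) holds. Moreover, $\|s\|\|\nabla\omega\|+\|s\|^2\|\nabla^2\omega\|=\mathcal O(1/L)$ uniformly in $s$. Hence $\nabla_s^2D=(1-\omega)B_1+\omega B_2+\mathcal O(1/L)$, which is positive definite for large $L$.

*Near a KKT point.* Since $P$ is invertible, each of $d_1$ and $d_2$ is a local coordinate system centered at $w^*$. Also, the $l$-th powers of linear forms span the forms of degree $l$. By Taylor's formula, a smooth vector field of order $\mathcal O(\|e\|^l)$ is therefore locally a finite sum of terms

$$\beta(x)\,(u^\top d_j)^l\,v,$$

with smooth scalar functions $\beta$ and constant vectors $u,v$. This holds for either value of $j$.

Apply this to $r_2-B_*d_2$, with $l=2$ and $j=2$. The symmetric matrix

$$\beta(x)\big[(u^\top d_2)(uv^\top+vu^\top)-(v^\top d_2)uu^\top\big]\tag{11}$$

vanishes at $w^*$ and maps $d_2$ to $\beta(u^\top d_2)^2v$. Adding these matrices to $B_*$ gives a smooth symmetric $B(x)$ with $B(w^*)=B_*$ and $Bd_2=r_2$.

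Lemma 5 now gives (9). Expand its remainder in the same way, with $l=3$ and $j=1$. The following cubic form in $s$,

$$\beta(x)\big[(u^\top d_1)(u^\top s)^2(v^\top s)-\tfrac23(v^\top d_1)(u^\top s)^3\big],\tag{12}$$

has $s$-gradient $\beta(u^\top d_1)^3v$ at $s=d_1$, because the two multiples of $u$ cancel. This is why no condition of higher order than (C3) arises. Adding the forms (12) to $t$ gives a cubic form $T(x,\cdot)$ with smooth coefficients and $\nabla_sT(x,d_1)=r_1-Bd_1$. Put

$$D(x,s):=\tfrac12s^\top B(x)s+\chi(s/\delta)\,T(x,s).$$

The $s$-Hessian of the last term is $\mathcal O(\delta)$, uniformly for $x$ near $w^*$ and all $s$. Fix $\delta$ so small that $\nabla_s^2D\succ0$, and then shrink the neighborhood until $\|d_1\|<\delta$ on it. Both equations in (7) hold there. ∎

**Theorem 2:** Under Assumption 1, a pair of update rules is realizable if and only if it satisfies (C1), (C2) and (C3).

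*Proof:* Suppose that the conditions hold and $W$ is compact. Choose $R$ larger than $\|x\|$ and $\|d_1(x)\|$ for all $x\in W$. Apply Theorem 1 to the model of Lemma 6. For $x\in W$, (7) only involves derivatives at interior points of $K_R$, so it also holds for the resulting decomposition.

Conversely, let the pair be realizable. Around any given point, take a decomposition that realizes it on a ball. Feasibility of the steps is immediate. By (7) and regularity, $r_j^\top d_j>0$ unless $d_j=0$. If $d_j=0$, then $r_j=0$ and $g(x)=0$, so $x$ is a KKT point. This proves (C1).

At a KKT point, $(0,\lambda^*)$ is the unique primal-dual solution of both subproblems. Let $B(x):=\nabla_s^2D(x,0)$ and $B_*:=B(w^*)$. Differentiating (7) and $g^{\rm lin}(x,d_j)=0$ at $w^*$ shows that the Jacobians of both rules solve (8). The matrix in (8) is invertible, so they coincide. This proves (C2).

Finally, let $t$ be the cubic Taylor term of $D(w^*,\cdot)$ at zero. Then

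$$r_1=\nabla_sD(x,d_1)=B(x)d_1+\nabla t(d_1)+\mathcal O(\|e\|^3),$$

and Lemma 5 gives (C3). ∎

**Corollary 2:** Let Assumption 1 hold. Take any regular decomposition of $f$ whose SCP subproblem has a solution at every $x$, and any compact set $W$. Then $f$ has a second regular decomposition such that, on $W$, SCP for the second is SCQP for the first, and SCQP for the second is SCP for the first. This holds for both steps and multipliers.

*Proof:* The subproblems of the first decomposition have unique primal-dual solutions, which are smooth in $x$ by the implicit function theorem. They form a realizable pair and thus satisfy (C1)–(C3). These conditions are unchanged when the rules are exchanged and $c$ is replaced by $-c$. Now apply Theorem 2. ∎

## V. Further Considerations

Theorem 1 is restricted to compact sets and gives no bound on the intermediate dimension $m$. For quadratic models, Nash's theorem has neither limitation. We now show that both are unavoidable in general, even if $\phi$ may be nonsmooth.

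**Theorem 3:** Let $n=1$ and

$$h(x,s):=s^2\Big(9+\cos\big(\sin(x)\log(1+s^2)\big)\Big).$$

This is a model of the zero function with $2\le\partial_s^2h\le34$. Suppose that $h=\phi\circ F^{\rm lin}$ on $[0,\pi/2]\times[-R,R]$, where $\phi:\mathbb R^m\to\mathbb R$ is convex, $m\ge1$, and $F$ is continuously differentiable. Then

$$R<2\exp\big(6+\pi\cdot100^m\big).\tag{13}$$

*Proof:* Denote the cosine term by $\gamma$. Differentiation gives $|s\,\partial_s\gamma|\le2$ and $|s^2\partial_s^2\gamma|\le6$. Hence $|\partial_s^2(s^2\gamma)|\le16$, which proves the curvature bounds. Note also that $8s^2\le h\le10s^2$.

Let $\mathcal I=[0,\pi/2]$. On the span of $F'(\mathcal I)$, let $\|\cdot\|_F$ be the norm whose unit ball is the convex hull of $\pm F'(\mathcal I)$. Put $M=100^m$, and define $x_1,\dots,x_M\in\mathcal I$ by $\sin x_i=i/M$. By comparison of volumes, the unit ball contains at most $99^m$ points with mutual distances above $1/49$. So there are $i\ne j$ with

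$$\|F'(x_i)-F'(x_j)\|_F\le1/49.\tag{14}$$

The mean of $(\cos(iL/M)-\cos(jL/M))^2$ over $L\in[12,12+2\pi M]$ equals one. Choose $L$ in this interval where the value is at least one, and let $S=\sqrt{e^L-1}>400$. After exchanging $i$ and $j$ if necessary,

$$h(x_j,S)-h(x_i,S)\ge S^2.\tag{15}$$

Suppose that (13) fails. Then $2S\le R$. Take a subgradient $\nu$ of $\phi$ at $y=F^{\rm lin}(x_j,S)$, and set $\ell(x):=\phi(y)+\nu^\top(F(x)-y)$. By convexity,

$$\ell(x)+s\ell'(x)\le h(x,s)\qquad\text{on }\mathcal I\times[-R,R],\tag{16}$$

with equality at $(x_j,S)$.

Comparing $s=2S$ with $s=S$ at $x_j$ gives $S\ell'(x_j)\le32S^2$, and hence $\ell(x_j)\ge-24S^2$. Let $G:=\max_{\mathcal I}|\ell'|$. The interval $\mathcal I$ has length less than two, so $\ell\ge-24S^2-2G$ on $\mathcal I$. Now (16) with $s=\pm S$ yields $SG\le34S^2+2G$, and therefore $G\le36S$.

By the definition of the norm, $|\nu^\top z|\le G\|z\|_F$. Combining this with (14), (15) and (16) gives

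$$S^2\le\ell(x_j)-\ell(x_i)+S\big(\ell'(x_j)-\ell'(x_i)\big)\le2G+\frac{SG}{49}\le72S+\frac{36}{49}S^2.$$

This is impossible for $S>400$. ∎

In particular, $h$ is not an SCP model on all of $\mathbb R\times\mathbb R$. The rescaled models $R^{-2}h(Rx,Rs)$ obey the same curvature bounds, and the dimension that they require on the fixed set $K_1$ tends to infinity.

Regularity is needed as well. By Lemma 4, the following model is a limit of SCP models, yet it has no exact representation even locally.

**Proposition 1:** Let $n=3$ and $R>0$. The convex model $h(x,s)=(s_3-x_1s_2)^2$ does not coincide on $K_R$ with any $\phi\circ F^{\rm lin}$ in which $\phi:\mathbb R^m\to\mathbb R$ is convex and $F$ is smooth.

*Proof:* Suppose that it does. As in (16), a subgradient yields a smooth function $\ell$ such that $E:=h-\ell^{\rm lin}$ is nonnegative on $K_R$ and vanishes at $x=0$, $s=(0,0,R/2)$. The Hessian of $E$ at this point is positive semidefinite. Its diagonal entries for $s_1$ and $s_2$ are zero, so these two rows vanish. But at this point

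$$\partial_{x_2}\partial_{s_1}E=-\partial_1\partial_2\ell(0),\qquad\partial_{x_1}\partial_{s_2}E=-R-\partial_1\partial_2\ell(0),$$

and these numbers cannot both be zero. ∎

## VI. Illustrative Example

Consider the unconstrained minimization of $f(w)=\frac12\|w\|^2$. Fix $0<2\varepsilon<R$ and define the iteration maps

$$T_{\rm a}(x):=0,\qquad T_{\rm b}(x):=-\big(1-\chi(x/\varepsilon)\big)x.$$

For $x\ne0$, both steps $T(x)-x$ are negative multiples of $x$, so (C1) holds. Near the origin both equal $-x$, so (C2) and (C3) hold with $B_*=I$ and $c=0$. Both maps leave the ball $W=\{\|x\|\le R\}$ invariant.

By Theorem 2, $f$ has a regular decomposition with the following behaviour. SCQP reaches the minimizer in one step from every point of $W$. SCP alternates forever between $x$ and $-x$ whenever $2\varepsilon\le\|x\|\le R$. The local rate is zero for both methods, as [5] requires, while $\varepsilon$ can be arbitrarily small and $R$ arbitrarily large. A second decomposition of the same function reverses the roles of the methods.

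The same objective shows that (C3) is an actual restriction. Let $n=2$ and $\varepsilon<1/2$, and set

$$T_{\rm c}(x):=\chi(x/\varepsilon)\,(x_2^2,\,0).$$

The pairs $(T_{\rm c},T_{\rm c})$ and $(T_{\rm a},T_{\rm a})$ satisfy all three conditions, so either method can produce either map. The mixed pair $(T_{\rm c},T_{\rm a})$ satisfies (C1) and (C2). However, $(e_2^2,0)$ is not a gradient field. Thus no regular decomposition produces this pair, even in a neighborhood of the minimizer.

## VII. Conclusions

On compact sets, the convex-over-nonlinear form places no restriction on a smooth model with positive definite Hessian, although the required intermediate dimension is unbounded. For equality constrained problems under Assumption 1 and regular decompositions, the local comparison of [5] can be strengthened by exactly one identity, (C3). The complete conditions treat SCP and SCQP symmetrically. Our decompositions come from an existence argument and need not resemble those used in applications. An advantage of SCP observed in this setting must therefore rest on further properties of the chosen decomposition.
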